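\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\WS}{\mathrm{WS}}

\title{A direct proof of the multi-factor approximation guarantee\\
of the weighted sum scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazgan, Ruzika, Thielen, and Vanderpooten showed how to compute a multi-factor
approximation of any multiobjective minimization problem from an approximation
algorithm for its weighted sum scalarization. We give a direct proof of their
theorem, including its explicit bound on the running time. The proof needs no
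auxiliary result and reads both parts of the guarantee off one inequality.

For two objectives and an exact weighted sum algorithm, we also replace their
binary search by two rounds of calls. This shortens the analysis considerably
and removes the error parameter from both the guarantee and the running time.
The resulting number of calls is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

When several objectives have to be minimized at once, there is usually no single
best solution, and the number of reasonable compromises can be exponential in
the size of the input. One therefore looks for a small set of solutions that
matches every feasible solution up to a bounded factor in each objective.

The most accessible tool for this task is the \emph{weighted sum scalarization},
which minimizes a positive linear combination of the objectives. For many
combinatorial problems, this is just the single objective version of the
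problem. Weighted sums may miss most Pareto optimal solutions, but the solutions
they do find approximate all others. This article is about proving that fact, in
its algorithmic form, as simply as possible.

\subsection{Previous work}

Geometric grids in the objective space have been the standard device in
multiobjective approximation since the work of Papadimitriou and
Yannakakis~\cite{PY}. Diakonikolas and Yannakakis~\cite{DY} use geometric grids
of normalized weight vectors to approximate the convex hull of the feasible
points.

For minimization problems with $p$ objectives, results of Gla\ss er et
al.~\cite{GRSW} turn a $\sigma$-approximation algorithm for weighted sums into
an approximation with factor $(1+\varepsilon)\sigma p$ in every objective. For
$p=2$, Halffmann et al.~\cite{HRTW} obtain the factors
$(\sigma(1+2\varepsilon),\sigma(1+2/\varepsilon))$, where $0<\varepsilon\le1$.
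They improve these to $(\sigma(1+\varepsilon),\sigma(1+1/\varepsilon))$ when a
parametric algorithm handles all weights simultaneously.

The main theorem of Bazgan, Ruzika, Thielen, and
Vanderpooten~\cite[Theorem~3.2]{BRTV} gives a finer guarantee.\footnote{Statements
of~\cite{BRTV} are numbered as in the arXiv version.} For each feasible solution,
the approximation factors exceeding~$1$ \emph{add up} to only
$\sigma p+\varepsilon$, and some factor is at most~$\sigma$. Their proof has
three parts:
\begin{itemize}
\item A lemma, proved by contradiction, provides the factor that is at
most~$\sigma$.
\item A proposition bounds the sum of the factors for the solutions in one cell
of a $p$-dimensional grid.
\item The proposition is applied to all cells, and the weighted sum problems of
the cells that the algorithm skips are shown to be equivalent to problems that
it solves.
\end{itemize}
For $p=2$ and $\sigma=1$, they also give a faster algorithm based on binary
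search~\cite[Theorem~3.8]{BRTV}. It computes a
$\{(1,2+\varepsilon),(2+\varepsilon,1)\}$-approximation with
$\mathcal{O}(L\log(L/\varepsilon))$ calls, where $L$ is the logarithm of the
ratio between an upper and a lower bound on the objective values.

The closest later treatment that we know of is due to
Bachtler~\cite[Section~4]{Bachtler}. He verifies that, for $\sigma=1$, the set of
\emph{all} weighted sum optima satisfies the guarantee with $\varepsilon=0$. His
proof follows the first two parts above, with a separate weight vector for each
feasible solution. It does not bound the number of weighted sum problems to be
solved.

\subsection{Our contribution}

First, we prove the main theorem of~\cite{BRTV} in one pass. We scale the point
to be approximated onto the lower boundary of the grid \emph{before} rounding
it. The rounded point is then one that the algorithm visits, so skipped cells
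and equivalent problems never enter the argument. At this point, the guarantee
of the weighted sum algorithm says that a nearly uniform average of the
approximation ratios is at most~$\sigma$. That single statement bounds both the
smallest ratio and the sum of the ratios. The grid, the reciprocal weights, and
the estimate of the sum come from~\cite{BRTV}, whose proof is already short. Our
contribution here is the direct route, which also gives a slightly smaller error
term.

Second, we simplify the biobjective result, where there is more to be saved. Its
proof in~\cite{BRTV} combines the main theorem, a monotonicity property of
optimal solutions, the correctness of several pruning rules, and a lemma on
binary trees. Our proof needs none of these. It also gives a stronger statement
that appears to be new: a $\{(1,2),(2,1)\}$-approximation can be computed with
$\mathcal{O}(L)$ calls.

\medskip
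Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:min} contains the
proof of the main theorem (Subsection~\ref{sub:general}), the biobjective result
(Subsection~\ref{sub:bi}), and the tightness of the latter
(Subsection~\ref{sub:tight}). Section~\ref{sec:concl} closes with an open
question.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{BRTV}. An instance consists of a nonempty
feasible set~$X$ and a constant number $p\ge2$ of polynomially computable,
rational-valued objectives $f_1,\dots,f_p$, all to be minimized. Rational bounds
with
\[
0<\LB(j)\le f_j(x)\le\UB(j)\qquad\text{for all }x\in X
\]
are given, and we write $\LB:=\min_j\LB(j)$ and $\UB:=\max_j\UB(j)$.

\subsection{Notions of approximation}

\begin{definition}[\cite{BRTV}]
Let $\alpha\in[1,\infty)^p$. A solution $\hat x\in X$
\emph{$\alpha$-approximates} $x\in X$ if $f_j(\hat x)\le\alpha_jf_j(x)$ for
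all~$j$. For $\mathcal{A}\subseteq[1,\infty)^p$, a set $P\subseteq X$ is an
\emph{$\mathcal{A}$-approximation} if every $x\in X$ is $\alpha$-approximated by
some $\hat x\in P$ for some $\alpha\in\mathcal{A}$.
\end{definition}

We call $(f_j(\hat x)/f_j(x))_{j=1}^p$ the \emph{ratio vector} of $\hat x$ with
respect to~$x$.

\subsection{Weighted sum scalarization}

Let $\sigma\ge1$. We are given an algorithm $\WS_\sigma$ that, for positive
weights $w=(w_1,\dots,w_p)$, returns in time $T_{\WS_\sigma}$ a solution
$\hat x=\WS_\sigma(w)\in X$ with
\begin{equation}\label{eq:ws}
\sum_{j=1}^p w_jf_j(\hat x)\le\sigma\sum_{j=1}^p w_jf_j(x)
\qquad\text{for all }x\in X.
\end{equation}
As in~\cite{BRTV}, the running time is measured as $T_{\WS_\sigma}$ times the
number of calls. Bounds in $\mathcal{O}$-notation refer to the range
$\varepsilon\le1$ and $\UB/\LB\ge2$. All other statements hold without these
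restrictions.

\section{Multi-factor approximation of minimization problems}\label{sec:min}

Both proofs in this section fix a feasible solution~$x$ and express everything
in terms of ratio vectors with respect to~$x$. They are independent of each
other.

\subsection{General results}\label{sub:general}

Given $\varepsilon>0$, let
\[
q:=1+\frac{\varepsilon}{\sigma p},\qquad
n_j:=\max\Bigl\{1,\Bigl\lceil\log_q\frac{\UB(j)}{\LB(j)}\Bigr\rceil\Bigr\},\qquad
G_j:=\{\LB(j)\,q^i: i=0,\dots,n_j-1\}.
\]
The intervals $[g,qg]$ with $g\in G_j$ cover $[\LB(j),\UB(j)]$. The following is
Algorithm~1 of~\cite{BRTV}, up to a boundary case described in
Remark~\ref{rem:source}.

\begin{algorithm}\label{alg:general}
For every $b\in G_1\times\dots\times G_p$ with $b_k=\LB(k)$ for at least
one~$k$, call $\WS_\sigma(1/b_1,\dots,1/b_p)$. Return all solutions found.
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3.2]{BRTV}}]\label{thm:main}
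Algorithm~\ref{alg:general} returns an $\mathcal{A}$-approximation for
\[
\mathcal{A}=\Bigl\{\alpha\in[1,\infty)^p:\ \min_j\alpha_j\le\sigma
\ \text{ and }\sum_{j:\alpha_j>1}\alpha_j=\sigma p+\varepsilon\Bigr\}.
\]
Its running time is at most
$T_{\WS_\sigma}\sum_{k=1}^p\prod_{j\ne k}n_j\in
\mathcal{O}\bigl(T_{\WS_\sigma}(\frac{\sigma}{\varepsilon}
\log\frac{\UB}{\LB})^{p-1}\bigr)$.
\end{theorem}

\begin{proof}
Fix $x\in X$ and let $c:=\min_jf_j(x)/\LB(j)\ge1$. Then
$\LB(j)\le f_j(x)/c\le\UB(j)$ for all~$j$, with equality on the left for
some~$j$. Rounding each $f_j(x)/c$ down to an element $b_j$ of $G_j$ therefore
gives a vector~$b$ that the algorithm visits, and
$t_j:=f_j(x)/(c\,b_j)\in[1,q]$. Let $r$ be the ratio vector of the solution
$\hat x$ found for~$b$. Divided by~$c$, inequality~\eqref{eq:ws} is the middle
step of
\begin{equation}\label{eq:chain}
\sum_j r_j\;\le\;\sum_j t_jr_j\;\le\;\sigma\sum_j t_j
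\;\le\;\sigma pq\;=\;\sigma p+\varepsilon .
\end{equation}
This step says that a weighted average of the $r_j$ is at most~$\sigma$, so also
$\min_jr_j\le\sigma$.

To meet the equality in~$\mathcal{A}$, give the slack to the largest ratio.
Assume $r_1\ge\dots\ge r_p$, and put $\alpha_j:=\max\{1,r_j\}$ for $j\ge2$ and
$\alpha_1:=\sigma p+\varepsilon-\sum_{j\ge2:\,r_j>1}r_j$. Then
$\alpha_p\le\sigma$, and $\alpha_1\ge r_1$ by~\eqref{eq:chain}. Also
$\alpha_1>1$, since either $r_1>1$ or nothing is subtracted. Hence
$\alpha\in\mathcal{A}$, and $\hat x$ $\alpha$-approximates~$x$.

Finally, $\prod_{j\ne k}n_j$ of the vectors~$b$ have $b_k=\LB(k)$, and
$n_j\in\mathcal{O}(\frac{\sigma}{\varepsilon}\log\frac{\UB}{\LB})$ because
$\ln q\ge\varepsilon/(2\sigma p)$ for $\varepsilon\le1$.
\end{proof}

\begin{remark}
In the coordinate that attains the minimum~$c$, no rounding takes place and
$t_j=1$. So~\eqref{eq:chain} even gives
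$\sum_jr_j\le\sigma(1+(p-1)q)=\sigma p+\frac{p-1}{p}\varepsilon$. Equivalently,
the coarser grid with $q=1+\frac{\varepsilon}{\sigma(p-1)}$ suffices for
Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}\label{rem:source}
Theorem~\ref{thm:main} differs from the formulation in~\cite{BRTV} only in two
boundary cases, and nothing is lost in either.
\begin{enumerate}
\item If $\UB(j)/\LB(j)$ is a positive integer power of~$q$, the algorithm
in~\cite{BRTV} adds $\UB(j)$ to~$G_j$. It then makes all our calls and some more,
so our proof of the guarantee applies to it as well. The extra calls can exceed
the explicit time bound, which is why we omit them. For example, $p=2$ and
$\UB(j)=q\LB(j)$ give three calls against a bound of two.
\item The time bound in~\cite{BRTV} has no maximum with~$1$ in~$n_j$. This
matters only if $\LB(k)=\UB(k)$ for some~$k$. If there is exactly one such~$k$,
we make $\prod_{j\ne k}n_j$ calls, which is the bound stated there. If there are
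several, that bound is zero and the maximum is needed.
\end{enumerate}
\end{remark}

\subsection{Biobjective problems}\label{sub:bi}

Now let $p=2$ and $\sigma=1$. Instead of searching a fine grid of weights, we
use a grid of ratio~$2$ and make one further call for each pair of neighbors.
Let
\[
N:=\max\Bigl\{1,\Bigl\lceil\log_2\frac{\UB(1)\,\UB(2)}{\LB(1)\,\LB(2)}
\Bigr\rceil\Bigr\}
\qquad\text{and}\qquad
\gamma_i:=2^i\,\frac{\LB(2)}{\UB(1)}\quad\text{for }i=0,\dots,N.
\]

\begin{algorithm}\label{alg:bi}
Compute $x^i:=\WS_1(\gamma_i,1)$ for $i=0,\dots,N$. Then compute
$z^i:=\WS_1\bigl(1/f_1(x^{i-1}),\,1/f_2(x^i)\bigr)$ for $i=1,\dots,N$. Return
all solutions found.
\end{algorithm}

The first round is the doubling grid behind the factors $(3,3)$ in~\cite{HRTW}.
Deriving a new weight from two neighboring solutions is the idea of the chord
algorithm (see~\cite{DDY}), but our weight is not the normal of the chord.

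\begin{theorem}\label{thm:bi}
Algorithm~\ref{alg:bi} returns a $\{(1,2),(2,1)\}$-approximation in time
$(2N+1)\,T_{\WS_1}\in\mathcal{O}\bigl(T_{\WS_1}\log\frac{\UB}{\LB}\bigr)$.
\end{theorem}

\begin{proof}
The running time is immediate. Fix $x\in X$. Since
$\gamma_0\le f_2(x)/f_1(x)\le\gamma_N$, there is an $i\ge1$ with
$\gamma_{i-1}\le f_2(x)/f_1(x)\le\gamma_i$. Then $s:=\gamma_if_1(x)/f_2(x)$ and
$t:=2/s$ both lie in $[1,2]$. Let $u$, $v$, $r$ be the ratio vectors of $x^i$,
$x^{i-1}$, $z^i$ with respect to~$x$. Passing to ratio vectors multiplies the
weight $w_j$ by $f_j(x)$. Hence, among the ratio vectors~$y$ of all feasible
solutions,
\[
u\text{ minimizes }sy_1+y_2,\qquad
v\text{ minimizes }y_1+ty_2,\qquad
r\text{ minimizes }u_2y_1+v_1y_2 .
\]
The ratio vector of $x$ itself is $(1,1)$, so each of $u,v,r$ has an entry that
is at most~$1$. It thus suffices to show that one of them has both entries at
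most~$2$.

Comparison with $(1,1)$ gives $u_1\le1+1/s\le2$ and $v_2\le1+1/t\le2$. So we are
done unless $u_2>2$ and $v_1>2$, which we now assume. Comparing $r$ with
$(1,1)$, and $v$ with~$r$, we get
\[
u_2(r_1-1)\le v_1(1-r_2)
\qquad\text{and}\qquad
v_1\le r_1+tr_2\le r_1+2r_2 .
\]
If $r_1>1$, it follows that
\[
2(r_1-1)\le u_2(r_1-1)\le v_1-v_1r_2\le v_1-2r_2\le r_1 .
\]
Thus $r_1\le2$ in any case. Exchanging the two coordinates, $u$ with~$v$, and
$s$ with~$t$ gives $r_2\le2$.
\end{proof}

\subsection{Tightness results}\label{sub:tight}

The factor~$2$ in Theorem~\ref{thm:bi} cannot be lowered by any choice of
weights: for each $\delta\in(0,1)$, there is an instance in which the set of all
weighted sum optima is not a
$\{(1,2-\delta),(2-\delta,1)\}$-approximation~\cite[Subsection~3.3]{BRTV}. The
number of calls is tight as well, by the usual example of geometrically spaced
points.

\begin{proposition}
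For every integer $m\ge1$, there is a biobjective instance with $\UB/\LB=3^m$ in
which every $\{(1,2),(2,1)\}$-approximation has $m+1$ elements. Hence, an
algorithm that obtains its solutions from $\WS_1$ needs
$\Omega(\log\frac{\UB}{\LB})$ calls in the worst case.
\end{proposition}

\begin{proof}
Take $X=\{0,\dots,m\}$ and $(f_1(i),f_2(i))=(3^i,3^{m-i})$. The ratio vector of
any solution with respect to a different one has an entry of at least~$3$. So
all $m+1$ solutions are needed, and each call supplies only one.
\end{proof}

\section{Conclusion}\label{sec:concl}

Once the target point is scaled before it is rounded, the multi-factor guarantee
of the weighted sum scalarization follows from the single
chain~\eqref{eq:chain}. For two objectives and an exact weighted sum algorithm,
a coarse grid and one adaptive round attain the best possible factor with an
asymptotically optimal number of calls.

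For $p\ge3$ and $\sigma=1$, the guarantee with $\varepsilon=0$ holds for the set
of all weighted sum optima~\cite{Bachtler}. We do not know whether it can always
be attained with a number of calls that is polynomial in $\log(\UB/\LB)$.

\end{document}
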